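# Seven Eighths Can Be Lowered to Four Fifths, and No Further, in the Fryer–Jackson Segregation Corollary

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fryer and Jackson study a decision maker who sorts objects with $m$ binary attributes into $n$ categories of least total variation. If a strict minority has frequency ratios with $r_E(2-r_I)>1$, they find that it is segregated, and the majority perfectly sorted, once $n/2^m$ reaches $7/8$. We show that under this hypothesis the best constant valid for all $m$ is $4/5$. If $r_E(2-r_I)<1$, no constant below $1$ works. For given ratios with $r_I>1$, the best constant lies between $3/4$ and $(3q+1)/(4q+1)$, where $q$ is an explicit integer. It equals the upper value whenever $r_E\le 2+2\sqrt2$, or $r_I\ge 8/5$, or $q\le3$. In the remaining cases the two bounds differ by at most $1/68$. For $r_I=1$ the best constant is $3/4$ if $r_E\le3$ and $5/8$ otherwise.

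"To think is to forget differences." Borges, *Funes the Memorious*

# 1 Introduction

A person with fewer mental categories than kinds of experience has to ignore some distinctions. Fryer and Jackson (2004) observe that it is cheapest to ignore distinctions among people one seldom meets. An employer with no animus may therefore record the qualifications of majority workers in detail while filing minority workers together.

Their Corollary 1 makes this precise.¹ It says that every optimal categorization gives each majority type a category of its own, under two hypotheses. First, the external ratio $r_E$, which measures how far the minority is outnumbered, and the internal ratio $r_I$, which measures how uneven it is, must satisfy $r_E(2-r_I)>1$. Second, there must be at least $7/8$ as many categories as types. The authors acknowledge that the second hypothesis is demanding. Counting alone only requires a fraction above $1/2$.

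This paper asks how far the two hypotheses can be weakened. The first can be made a weak inequality, but not relaxed further. In the second, $7/8$ can be replaced by $4/5$ and by nothing smaller. Over a large range of ratios, the best constant descends through the steps

$$1,\quad \frac45,\quad \frac79,\quad \frac{10}{13},\quad \frac{13}{17},\quad\dots$$

toward $3/4$ as the minority becomes more even. If the minority is uneven at all, no external ratio, however large, brings the constant below $3/4$. The examples behind these lower bounds use many attributes. In them, a positive fraction of the categories of every optimal categorization mix the two groups.

The reason for the steps is as follows. To save a category within the minority, the decision maker may have to break up a chain of pairs of types and pair them again differently. With uneven frequencies, long chains can be expensive. The threshold is set by the length at which a chain can cost more than mixing the two groups.

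Later work on categorization, such as Pęski (2011), Al-Najjar and Pai (2014) and Mohlin (2014), explains why coarse categories can be statistically desirable. We know of no earlier improvement of the constant $7/8$. Our tools are closer to matching theory. Bounding a matching through the length of its augmenting paths goes back to Hopcroft and Karp (1973). Forcade (1973) found the asymptotic size of the smallest maximal matchings of the cube. Fink (2019) proved that every matching of the cube extends to a spanning union of disjoint cycles. His theorem implies our inequality (9) when no category has more than two types. Our lower bounds use dual prices, a standard device in clustering (see Jain and Vazirani, 2001).

¹ Statement numbers refer to the November 2004 version. The paper was published in 2008.

# 2 Two Examples

In the units used below, merging two types that have frequencies $x$ and $y$ and differ in one attribute costs $xy/(x+y)$.

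**Example 1** *An Even Minority*

There are four attributes, one of which is group membership. The eight minority types have frequency 1 and the eight majority types have frequency 9. The corollary of Fryer and Jackson asks for 14 categories. In fact 10 suffice, with the minority divided into two squares of four types, each costing 2.

With 9 categories, keeping each majority type alone forces the whole minority into one category, at cost 6. It is cheaper to keep one square and file the other four minority types with their majority counterparts, at cost $2+4(0.9)=5.6$.

**Example 2** *A Chain of Six Types*

Minority types now have frequency $8/5$ (heavy, $H$) or $1$ (light, $L$), and majority types have frequency $24/5$. Merging two adjacent minority types costs at most $0.8$. Mixing the groups costs at least $24/29\approx0.828$. Consider a chain of adjacent minority types, and save one category by pairing them again:

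$$\{H\}\ \{H,L\}\ \{L,H\}\ \{H\}\quad\longrightarrow\quad\{H,H\}\ \{L,L\}\ \{H,H\}.$$

This costs $0.8+0.5+0.8-2\cdot\frac8{13}\approx0.869$, more than the cheapest way of mixing the groups. Repeating the pattern $\{H\}\{H,L\}\{L,H\}$ uses three categories for every five minority types. Together with the majority, that is eight categories for ten types.

This calculation only suggests the constant $4/5$. A proof must fit the pattern into the cube, rule out all other categorizations, and supply light types that can be released to the majority cheaply.

# 3 The Model

**Types and Weights**

A *type* is a vector in $\{0,1\}^m$, where $m\ge2$. A *population* contains a positive finite number of objects of every type. The *minority* types are those with first attribute 0. The *weight* $w_x$ of type $x$ is its number of objects divided by that of the rarest minority type.

The internal ratio $r_I$ is the largest minority weight. The external ratio $r_E$ is the smallest majority weight divided by $r_I$. We always assume that the minority is *strict*, meaning $r_E>1$. Write

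$$\rho=r_I,\qquad R=r_Er_I.$$

Minority weights lie in $[1,\rho]$, and majority weights are at least $R>\rho$.

**Cost**

Let $h(x,y)=xy/(x+y)$. For a set $C$ of types, let $W_k^0$ and $W_k^1$ be the total weights of its members whose attribute $k$ is 0 and 1. Its *cost* is

$$c(C)=\sum_{k=1}^m h(W_k^0,W_k^1).$$

Up to a constant factor, this is the city-block variation of Fryer and Jackson (their Lemma 3). It is also the weighted sum of squared Euclidean distances to the mean $\mu_C$. So for disjoint sets we have the usual identity of Ward's (1963) method,

$$c(A\cup B)-c(A)-c(B)=h\big(w(A),w(B)\big)\,\|\mu_A-\mu_B\|^2, \tag{1}$$

where $w(A)$ is the total weight of $A$. We call (1) the *saving* from splitting $A\cup B$.

**Categorizations**

An optimal categorization never separates objects of the same type (Fryer and Jackson, Lemma 1). We therefore take a *categorization* to be a partition of the types into $n\le 2^m$ nonempty categories. It is *optimal* if its total cost is least for that $n$.

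A category is *mixed* if it contains types from both groups, and a categorization is *segregated* if no category is mixed. A categorization *isolates the majority* if every majority type forms a category by itself. This is the conjunction of the two conclusions of their Corollary 1.

**The Threshold**

For rational $r_E>1$ and $r_I\ge1$, let $\tau(r_E,r_I)$ be the smallest constant with the following property. For every $m\ge2$ and every population with these ratios, if $n/2^m>\tau$, then every optimal categorization isolates the majority.

# 4 A Segregation Theorem

Define

$$\sigma=\frac{R}{1+R},\qquad \Delta=\frac{(\rho-1)^2}{2(\rho+1)}.$$

Here $\sigma$ is a lower bound on the cost of mixing the groups. The quantity $\Delta$ is the amount by which the chain of Example 2 costs more than one heavy pair. Let

$$q=\min\Big\{i\in\{0,1,2,\dots\}:\ \frac\rho2+i\Delta>\sigma\Big\},\qquad \alpha_q=\frac{3q+1}{4q+1}.$$

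When $\rho=1$, set $q=\infty$ and $\alpha_q=3/4$. Note that $q\ge1$ if and only if $r_E(2-r_I)\ge1$.

**Theorem 1** *For any population with a strict minority, if $n/2^m>\alpha_q-2^{-m}$, then every optimal categorization isolates the majority.*

All proofs are in the Appendix.

# 5 Lower Bounds

Our examples match Theorem 1 under the condition

$$\sigma-\frac{\rho(\rho-1)}{2(\rho+1)}<2\sqrt2-2. \tag{2}$$

**Lemma 1** *Let $r_I>1$. Condition (2) holds if $r_E\le2+2\sqrt2$, or $r_I\ge8/5$, or $q\le3$.*

**Theorem 2** *Let $r_E>1$ and $r_I>1$ be rational, and let $\varepsilon>0$. There is $\eta>0$ such that the following holds for all sufficiently large $m$. Call $n$ mixing if, for some population with exactly these ratios, every optimal categorization into $n$ categories has at least $\eta2^m$ mixed categories. Then:*

*(a) some $n\ge(3/4-\varepsilon)2^m$ is mixing;*

*(b) if (2) holds, every $n$ with $3/4\le n/2^m\le\alpha_q-\varepsilon$ is mixing.*

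The two theorems and Lemma 1 give the following.

**Corollary 1** *If $r_I>1$, then $3/4\le\tau(r_E,r_I)\le\alpha_q$, and $\tau(r_E,r_I)=\alpha_q$ under (2). In particular:*

- *If $r_E(2-r_I)\ge1$, then $\tau\le4/5$. Equality holds at $(r_E,r_I)=(3,8/5)$, where $r_E(2-r_I)>1$.*
- *If $r_E(2-r_I)<1$, then $\tau=1$.*
- *If (2) fails, then $3/4\le\tau\le13/17$.*

For instance, with $r_E=3$ the exact thresholds are:

| $r_I$ | 1.7 | 1.6 | 1.5 | 1.45 | 1.4 |
|---|---|---|---|---|---|
| Fryer–Jackson bound | none | 7/8 | 7/8 | 7/8 | 7/8 |
| $\tau$ | 1 | 4/5 | 7/9 | 10/13 | 13/17 |

It remains to treat a perfectly even minority.

**Proposition 1** *Let $r_I=1$ and $m\ge3$.*

*(a) If $r_E>3$, every optimal categorization isolates the majority when $n\ge\frac58 2^m$, and none does when $n<\frac58 2^m$.*

*(b) If $r_E\le3$ and the majority weights are equal, some optimal categorization with $n=\frac34 2^m-1$ does not isolate the majority.*

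*Hence $\tau(r_E,1)$ is $5/8$ for $r_E>3$ and $3/4$ for $r_E\le3$.*

# 6 Further Remarks

**Small Departures from Evenness**

Condition (2) cannot simply be dropped from Theorem 2(b). When the minority is both rare and nearly even, forming triples is cheaper than mixing the groups.

**Proposition 2** *If $\sigma\ge\frac{17}{20}\rho$ and $n\ge\frac34 2^m$, every optimal categorization isolates the majority.*

The labor market example of Fryer and Jackson has $r_E=9$. At that external ratio the threshold is $5/8$ for $r_I=1$, but $3/4$ for $1<r_I\le1.05$. The jump occurs because the effects of very small differences in frequency accumulate over many attributes (Lemma 7).

**What Is Left Open**

When $r_I>1$ and neither (2) nor Proposition 2 applies, we locate $\tau$ only within an interval of length at most $1/68$. Also, $\tau$ is a worst case over $m$, so fewer categories may suffice for a fixed small number of attributes. We have not tried to optimize $\eta$, which is very small in our construction.

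# 7 Appendix: Proofs

Identify the minority types with the vertices of $\{0,1\}^d$, where $d=m-1$, and put $N=2^d$. Two types are *adjacent* if they differ in exactly one attribute. Write $x^*$ for $x$ with its last attribute reversed.

A *star* consists of a minority type, its *center*, and zero or more adjacent minority types, its *leaves*. A star with no leaves is a *single*. A star with one leaf is a *pair*, and either member may be regarded as its center. Other stars are *large*. A star with center weight $a$ and leaf weights $b_i$ costs

$$\sum_i h\Big(b_i,\ a+\sum_{l\ne i}b_l\Big)=\sum_i b_i-\frac{\sum_i b_i^2}{a+\sum_i b_i}. \tag{3}$$

This is strictly increasing in each $b_i$. We also use

$$h(x,y)=\frac{x+y}4-e(x,y),\qquad e(x,y)=\frac{(x-y)^2}{4(x+y)}. \tag{4}$$

For $x,y\in[1,\rho]$ we have $0\le e(x,y)\le e(1,\rho)=\Delta/2$. Finally, put

$$\gamma=2\sqrt2-2,\qquad g=\frac\rho2-h(1,\rho)=\frac{\rho(\rho-1)}{2(\rho+1)},$$

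so that (2) reads $\sigma-g<\gamma$.

**Proof of Lemma 1:** We have

$$\sigma-h(1,r_E)=\frac{r_E(\rho-1)}{(1+r_E)(1+r_E\rho)}\le\frac{\rho-1}4<g,$$

and $h(1,r_E)\le\gamma$ when $r_E\le2+2\sqrt2$. If $\rho\ge8/5$, then $g\ge12/65>1-\gamma$. If $\rho<8/5$ and $q\le3$, then $\sigma-g<h(1,\rho)+3\Delta\le107/130<\gamma$. ∎

## A. Splitting and Re-Pairing

Let $\kappa(x)=\min\{1,\ \gamma+(x-1)/2\}$. Then $\kappa(x)>h(1,x)$ for $x\ge1$, and $\kappa(x)\ge(2+x)/4$ for $1\le x\le2$.

**Lemma 2**

*(a) A set of two or more majority types has a split saving at least $R/2>\sigma$. Splitting a mixed set by group saves at least $\sigma$, and strictly more unless its minority part is one type of weight 1.*

*(b) A nonempty set of minority types that is not a star has a split saving at least 1.*

*(c) Splitting a leaf of weight $x$ off a large star saves at least $\kappa(x)$.*

**Proof of Lemma 2:** If a set is split according to one attribute, the two means are at distance at least 1. With (1), this gives (a).

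For (b), two nonadjacent types give a saving of at least $2h(1,1)=1$. So let the set have at least three members. If some attribute takes each value on at least two members, splitting by it saves at least $h(2,2)=1$.

Otherwise there is a vector $v$ such that, in each attribute, at most one member differs from $v$. If a member differs from $v$ in two attributes, it differs from all other members in both, and splitting it off saves at least $2h(1,2)>1$. In the remaining case all members are adjacent or equal to $v$. Since the set is not a star, $v$ is not a member. Splitting one member from the other $j$ then saves at least $h(1,j)(1+1/j)=1$.

For (c), let $u$ be the weight of the rest of the star. The rest contains another leaf, of weight at least 1, so the saving is at least

$$h(x,u)(1+u^{-2})=\frac{x(u^2+1)}{u(u+x)}.$$

For $y\in[\gamma,1]$, this is at least $y$ if $(x-y)u^2-xyu+x\ge0$. By the discriminant, that holds for all $u$ when $x\ge4y/(4-y^2)$. The function $4y/(4-y^2)$ is convex on $[\gamma,1]$, with endpoint values $1$ and $4/3$. It is therefore at most $1+2(y-\gamma)$ there. For $y=\kappa(x)$ this last expression is at most $x$. ∎

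**Lemma 3** *Let $x_0,\dots,x_{2j+1}\in[1,\rho]$ and $A=\sum_{i=0}^{2j}(-1)^ih(x_i,x_{i+1})$. Then*

$$A\le\frac{x_0+x_{2j+1}}4+\frac{j\Delta}2, \tag{5}$$

$$A\le\frac\rho2+\Big\lfloor\frac j2\Big\rfloor\Delta. \tag{6}$$

**Proof of Lemma 3:** Substitute (4). The linear terms telescope, and only $j$ of the $e$-terms enter with a positive sign. This gives (5).

For (6), let $\nu$ be the measure on $(0,\rho]^2$ with density $2st/(s+t)^3$. Integration gives $\nu((0,x]\times(0,y])=h(x,y)$. So $\nu$ has total mass $\rho/2$, and

$$\nu((1,\rho]^2)=h(\rho,\rho)-2h(1,\rho)+h(1,1)=\Delta.$$

Given $(s,t)$, let $\beta_i$ be the indicator of $x_i\ge s$ for even $i$, and of $x_i\ge t$ for odd $i$. Then $A=\int B\,d\nu$, where $B=\sum_i(-1)^i\beta_i\beta_{i+1}$.

A maximal run of ones contributes $+1$ to $B$ if it starts at an even index and ends at an odd one. Every other run contributes at most 0. A positive run occupies at least two indices. Between two positive runs there is a zero at an even index and a zero at an odd index. So $r$ positive runs need $4r-2\le2j+2$ indices, which gives $B\le1+\lfloor j/2\rfloor$. Moreover, $r\ge2$ requires both $s>1$ and $t>1$, so $B\le1$ outside $(1,\rho]^2$. Integrating gives (6). ∎

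Let $F(n)$ be the optimal cost with $n$ categories.

**Lemma 4** *Suppose $F(n')-F(n'+1)\le\sigma$ whenever $n\le n'<2^m$. Then every optimal categorization into $n$ categories isolates the majority, and its other categories are stars.*

**Proof of Lemma 4:** Use downward induction on $n$, the case $n=2^m$ being trivial. No category of an optimal categorization has a split saving more than $\sigma$. Since $\sigma<1$, Lemma 2 leaves only one possibility to exclude. This is a mixed category whose minority part is one type of weight 1, and whose split saves exactly $\sigma$.

In that case $F(n)=F(n+1)+\sigma$, and some optimal categorization into $n+1$ categories has a single $z$ of weight 1. Among these categorizations, choose one with as many sets $\{x,x^*\}$ as possible contained in categories. By induction, the category of $z^*$ is a star.

If $z^*$ is a single, merging it with $z$ costs at most $h(1,\rho)<\sigma$. This contradicts $F(n)=F(n+1)+\sigma$. If $z^*$ is a leaf of a large star, moving it to $z$ lowers the cost, by Lemma 2(c).

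So $z^*$ is the center of a star with some leaf $y$. Exchange $y$ and $z$. By (3) and optimality, $w_y=1$ and the cost is unchanged. The new categorization has the single $y$, and it gains the set $\{z,z^*\}$. It loses no such set, because the only neighbor of $y$ in its star was $z^*\ne y^*$. This contradicts our choice. ∎

## B. The Upper Bound

**Proof of Theorem 1:** The case $q=0$ is trivial. We prove the claim for every integer $q\ge1$ satisfying

$$\frac\rho2+(q-1)\Delta\le\sigma. \tag{7}$$

For $\rho>1$ this includes the $q$ of the theorem. For $\rho=1$ it includes every $q$, and we let $q\to\infty$. Note that (7) implies $\rho<2$.

Suppose the conclusion fails at $n$. By Lemma 4 there is a largest $n'\ge n$ with $F(n')-F(n'+1)>\sigma$. Let $P$ be optimal with $n'+1$ categories. By Lemma 4 again, $P$ isolates the majority and divides the minority into stars. Say it has $S$ singles, $p$ pairs and $T$ large stars. We show that $n'+1\le\alpha_q2^m$, which contradicts the hypothesis on $n$.

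*Step 1: There are no short chains.* A *chain with $j$ pairs* is a walk $v_0,\dots,v_{2j+1}$ in the minority cube such that $v_0$ is a single and $\{v_{2i-1},v_{2i}\}$ is a pair of $P$ for $1\le i\le j$. The cube is bipartite, so a repeated vertex occurs at indices of equal parity. Cutting out repetitions thus leaves a chain with the same ends and distinct vertices.

To *re-pair* such a chain is to form the pairs $\{v_{2i},v_{2i+1}\}$, removing $v_{2j+1}$ from its old category.

(i) No chain with at most $2q-1$ pairs ends at a single. Re-pairing it would give $n'$ categories at an extra cost of at most $\sigma$, by (6) and (7). This contradicts the choice of $n'$.

(ii) No chain with at most $q-1$ pairs ends at a leaf of a large star. Let the leaf have weight $x$. Re-pairing would keep the number of categories fixed. By (5), (7) and Lemma 2(c), it would change the cost by at most

$$\frac{\rho+x}4+\frac{(q-1)\Delta}2-\kappa(x)\le\frac\sigma2+\frac x4-\frac{2+x}4<0.$$

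*Step 2: Chains reach many pairs.* Write $\Gamma(X)$ for the set of minority types adjacent to some member of $X$. Let $X_0$ be the set of singles of even parity. For $1\le i\le q$, let $A_i=\Gamma(X_{i-1})$. Let $X_i$ consist of $X_0$ and the partners of those members of $A_i$ that lie in pairs.

Each member of $A_i$ is odd and ends a chain with at most $i-1$ pairs. By Step 1, it lies in a pair or is the center of a large star. So distinct members of $A_i$ lie in distinct categories, and each has a neighbor in its own category.

Let $Y=\{x^*:x\in X_{i-1}\}\subseteq A_i$. Since $x\mapsto x^*$ is an automorphism of the cube, $|\Gamma(Y)|=|A_i|$. The set $\Gamma(Y)$ contains $X_0$. It also contains, for each $y\in Y$, a neighbor of $y$ in the category of $y$. These neighbors are distinct, and none is a single. Hence

$$|A_i|\ge|X_0|+|X_{i-1}|. \tag{8}$$

Let $T_1$ be the number of large stars with an odd center. Then

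$$|X_i|\ge|X_0|+|A_i|-T_1\ge|X_{i-1}|+2|X_0|-T_1.$$

So $A_q$ meets $|X_q|-|X_0|\ge q(2|X_0|-T_1)$ pairs.

Now repeat the argument from the odd singles. No pair is met from both sides, since the two chains and that pair would form a chain with at most $2q-1$ pairs ending at a single. Adding the two counts gives

$$p\ge q(2S-T). \tag{9}$$

*Step 3: Counting categories.* Since $N\ge S+2p+3T$, inequality (9) yields

$$(2q+1)N-(4q+1)(S+p+T)\ge p-2qS+(2q+2)T\ge0.$$

Therefore $n'+1=N+S+p+T\le\frac{6q+2}{4q+1}N=\alpha_q2^m$. ∎

**Proof of Proposition 2:** Inequality (7) holds with $q=1$. If the conclusion fails, take $n'\ge n$ and $P$ as above.

Suppose a single is adjacent to a member of a pair of total weight $v\rho$. Since $\rho<20/17$, we have $5/3\le v\le2$. By (1), merging the two categories costs at most

$$h(\rho,v\rho)(1+v^{-2})=\rho\,\frac{v^2+1}{v(v+1)}\le\frac{17}{20}\rho\le\sigma.$$

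This contradicts the choice of $n'$. Together with Step 1, it shows that $x^*$ is the center of a large star for every single $x$. So $T\ge S$, and $N\ge S+2p+3T\ge2(S+p+T)$. Thus $n'+1\le\frac34 2^m$, a contradiction. ∎

## C. The Lower Bound

Fix a price $\lambda$ per category, and give each type $x$ a *charge* $\psi_x$. The *slack* of a nonempty set is

$$\operatorname{sl}(C)=\lambda+c(C)-\sum_{x\in C}\psi_x.$$

A set is *tight* if its slack is zero. For fixed $n$, total slack and total cost differ by a constant, so optimal categorizations minimize total slack. For disjoint sets,

$$\operatorname{sl}(A\cup B)=\operatorname{sl}(A)+\operatorname{sl}(B)+(\text{saving of the split})-\lambda. \tag{10}$$

Throughout this part, $\rho>1$, every majority type has weight $R$ and charge $\lambda$, and

$$\sigma<\lambda<\min\{1,R/2\}.$$

**Lemma 5** *Suppose every star has nonnegative slack. Let $Z$ be a set of minority types of weight 1 and common charge $\psi_0>\sigma$. Suppose the other minority types can be partitioned into $k$ tight stars. Then every optimal categorization with $n=N+k$ has at least $|Z|(\psi_0-\sigma)/(\lambda-\sigma)$ mixed categories.*

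**Proof of Lemma 5:** By Lemma 2, (10) and induction on size, every unmixed set has nonnegative slack. So every mixed set has slack at least $\sigma-\lambda$.

Take the $k$ stars and one category for each majority type, and file each member of $Z$ with its majority counterpart. The total slack is $|Z|(\sigma-\psi_0)$. An optimal categorization has no more total slack than this, and the bound follows. ∎

We make weights and charges depend only on a *level*, which changes by one along every edge of the cube. A *profile* is a finite sequence of levels, each with a weight in $[1,\rho]$ and a charge at most $\lambda$. A star in a profile has its center on one level and any number of leaves on the neighboring levels. Its cost is given by (3).

A level of weight $w$ and charge $\psi$ is *safe* if $\psi\le\kappa(w)$. Its *offset* is $\phi=\psi-\lambda/2-w/4$, and it is *neutral* if $\phi=0$. We use two facts repeatedly.

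- By (4), a pair is tight exactly when its offsets sum to $-e(w,w')$, where $w,w'$ are its weights.
- A level with $w\le2\lambda$ and $\phi\le0$ is safe and has charge at most $\lambda$.

A profile is *admissible* if some of its interior levels, no two consecutive, are marked as *hubs* so that the following hold.

1. Every level next to a non-hub level is safe.
2. Pairs on two consecutive non-hub levels are tight.
3. Every star centered on a hub has nonnegative slack. Each hub has a designated *outer* side and a *degree* $j\ge1$, such that its stars with $j$ leaves, at most one of them on the outer side, are tight.

**Lemma 6** *In an admissible profile, every star has nonnegative slack.*

**Proof of Lemma 6:** This is clear for singles, for pairs, and for stars centered on hubs. The leaves of any other star are safe. By Lemma 2(c), removing them one at a time until a pair remains never increases the slack. ∎

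The next lemma produces the types that will be filed with the majority.

**Lemma 7** *Let $1\le\omega\le\min\{\rho,2\lambda\}$. There is an admissible profile whose first level is neutral of weight $\omega$, and whose last level has weight 1 and charge greater than $\sigma$. The outer side of each hub faces the last level.*

**Proof of Lemma 7:** By continuity, choose $\omega'\in[1,\omega]$ with $e(\omega,\omega')=e(\omega',1)$. Start with three non-hub levels of weights $\omega,\omega',1$ and offsets $0,-e(\omega,\omega'),0$. This profile is admissible, and its last charge is $\psi_*=\lambda/2+1/4<\lambda$.

Consider this profile and its admissible extensions, with outer sides facing forward, that end with weight 1 and a charge in $[\psi_*,\lambda)$. Let $\bar\psi$ be the supremum of their last charges. It suffices to show that $\bar\psi=\lambda$. Suppose that $\bar\psi<\lambda$.

For small $\delta>0$, let $c_a(s,t)$ be the cost of a star with center weight $a$, with $s$ leaves of weight 1 and $t$ leaves of weight $1+\delta$. For $1<a<\min\{\rho,2\lambda\}$, put $G_a(j)=c_a(j,0)-j\bar\psi$. By (3),

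$$G_a(j+1)-G_a(j)=1-\bar\psi-\frac{a}{(a+j)(a+j+1)}.$$

This difference increases strictly in $j$ to a positive limit. At $j=0$ it equals $h(1,a)-\bar\psi$, which is negative because $h(1,a)\le(1+a)/4<\psi_*$.

Choose $a$ outside the countable set on which one of these differences vanishes. Then $G_a$ has a unique minimizer $j$ over the nonnegative integers, and $j\ge1$. Choose $a'>a$ in the same interval, close enough that $G_{a'}$ has the same unique minimizer.

Take one of our profiles with last charge $\psi$, and append four levels:

| Level | Weight | Charge |
|---|---|---|
| hub of degree $j$ | $a'$ | $\lambda+c_{a'}(j,0)-j\psi$ |
| non-hub | $1+\delta$ | $\psi'=\psi+c_{a'}(j-1,1)-c_{a'}(j,0)$ |
| hub of degree $j$ | $a$ | $\lambda+c_a(0,j)-j\psi'$ |
| non-hub | $1$ | $\psi''=\psi'+c_a(1,j-1)-c_a(0,j)$ |

*The charge rises.* When all $j$ leaves have weight 1, the derivative of (3) in one leaf weight is

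$$D(a)=1-\frac2{a+j}+\frac j{(a+j)^2},\qquad\text{with}\quad D'(a)=\frac{2a}{(a+j)^3}>0.$$

Hence $\psi''-\psi=\delta\,(D(a')-D(a))+O(\delta^2)$. This increment is positive for small $\delta$, and it does not depend on $\psi$.

*The extension is admissible for all $(\psi,\delta)$ close enough to $(\bar\psi,0)$.* The new charges tend to $\bar\psi$, $\lambda+G_{a'}(j)$ or $\lambda+G_a(j)$. All of these are below $\lambda$. The stars required to be tight in condition 3 are tight by construction.

Consider the other stars centered on the hub of weight $a$. The same reasoning applies to $a'$. By (3),

$$c_a(j-t,t)=j+t\delta-(2+\delta)+\frac{(2+\delta)(a+j)-j}{a+j+t\delta},$$

which is convex in $t$. So among stars with $j$ leaves, the slack is convex in the number of outer leaves. It vanishes at 0 and at 1, and is therefore nonnegative at $0,1,\dots,j$.

A star with $j'\ne j$ leaves costs at least $j'-2$, so its slack is at least $j'(1-\lambda)-2$. This settles all but a bounded set of $j'$. For each of those, the slack tends to $G_a(j')-G_a(j)>0$. Condition 3 follows.

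Each new hub is next to a level of weight 1 and charge at least $\psi_*$, that is, of nonnegative offset. Their pair has nonnegative slack, so by (4) the hub has offset at most 0 and is safe. This gives condition 1. Condition 2 imposes nothing new.

Now fix a small $\delta$, and then take $\psi$ so close to $\bar\psi$ that $\psi''>\bar\psi$. This contradicts the definition of $\bar\psi$. ∎

**Proof of Theorem 2:** We may assume $\varepsilon<1/4$. When $q=0$, condition (2) holds and (a) follows from (b). So there are three cases.

*Step 1: The profile.* In each case we choose $\lambda$, a weight $\omega$, and a *block* of non-hub levels that begins and ends with a neutral level of weight $\omega$. Some levels of charge $\lambda$ are declared *free*. Singles on free levels are tight.

For (a) with $q\ge1$, take any permitted $\lambda$. Then $\rho\le2\sigma<2\lambda$. The block is one neutral level of weight $\omega=\rho$, and no level is free.

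For (b) with $q=0$, we have $\sigma<\rho/2$, so we may take $\lambda<\rho/2$. The block is one neutral level of weight $\omega=2\lambda$. Its charge is $\lambda$, and it is free.

For (b) with $q\ge1$, take $\lambda$ close enough to $\sigma$ that $\lambda\le\rho/2+q\Delta$ and $\lambda-g\le\gamma$. Since $\lambda>\rho/2$, there is $\ell\in[1,\rho)$ with

$$\lambda=\frac\rho2+2q\,e(\ell,\rho).$$

The block has $4q+1$ levels, indexed by $i=-2q,\dots,2q$. With $b=\lfloor|i|/2\rfloor$, level $i$ has weight $\rho$ if $b$ is even and $\ell$ if $b$ is odd. Its offset is

$$\phi_i=(-1)^i(q-b)\,e(\ell,\rho).$$

Consecutive offsets sum to 0 when the weights agree, and to $-e(\ell,\rho)$ when they differ. So all pairs are tight. The two end levels are neutral, and $\omega$ is their weight. The middle level has charge $\lambda$ and is declared free.

Levels of weight $\rho$ have offset at most $q\,e(\ell,\rho)$, and levels of weight $\ell$ have offset at most $(q-1)e(\ell,\rho)$. So a level of weight $w$ has charge at most $\lambda-\rho/2+h(w,\rho)\le\lambda$. Since $\rho<2$, the derivative of $h(w,\rho)$ in $w$ is at most $4/9$ for $w\ge1$. Thus

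$$\lambda-\frac\rho2+h(w,\rho)\le\lambda-g+\frac49(w-1)\le\gamma+\frac{w-1}2,$$

and every level of the block is safe.

Now let $d_0=2H+1$ be large. Fill the levels $0,\dots,H$ as follows. Begin with the profile of Lemma 7 in reverse order, so that level 0 has weight 1 and charge $\psi_0>\sigma$. Continue with as many blocks as fit. Fill what remains with neutral levels of weight $\omega$. Let level $d_0-i$ be the mirror image of level $i$.

Consecutive neutral levels of equal weight form tight pairs, so the whole profile is admissible. Assign each vertex of $\{0,1\}^{d_0}$ to the level given by its number of ones. Put $M=2^{d_0}$ and $M_i=\binom{d_0}i$.

*Step 2: A partition into tight stars.* Let $j_i$ be the degree of level $i$ if it is a hub. Let $j_0=j_{d_0}=0$, and let $j_i=1$ otherwise. We seek a subgraph of the cube with two properties:

- Every vertex on level $i$ has degree $j_i$, except that vertices on free levels may have degree 0.
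- Every hub vertex has at most one edge on its outer side.

If such a subgraph has $\Phi$ edges, its components other than the two corners are $M-2-\Phi$ tight stars.

These requirements form a network flow problem with integer bounds. Flow passes from a source to the even vertices, along cube edges to the odd vertices, and on to a sink. The degree bounds go on the source and sink arcs. The outer edges of each hub vertex are routed through one extra arc of capacity 1. The total $\Phi$ is fixed by a return arc from the sink to the source.

A network with integer lower and upper bounds that has a feasible circulation has an integer one (Ford and Fulkerson, 1962). So it suffices to find fractional solutions. By taking convex combinations, every integer between the totals of two fractional solutions is attained.

Spread an amount $f_i$ evenly over the edges between levels $i$ and $i+1$, where

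$$f_0=0,\qquad f_i=j_iM_i-f_{i-1}\quad(1\le i\le H),\qquad f_{d_0-1-i}=f_i. \tag{11}$$

In the lower half, the positions and degrees of the hubs do not depend on $d_0$. So for large $d_0$ we have $j_iM_i\le M_{i+1}$ for all $i\le H$. Induction then gives $0\le f_i\le M_{i+1}$ for $i\le H$. In particular, each hub vertex receives at most 1 from its outer side. So (11) is a fractional solution. Its total is an integer, namely

$$\Phi_1=\frac12\sum_i j_iM_i\in\Big[\frac M2-1,\ \frac M2+o(M)\Big].$$

In case (b), define a second solution by the same recursion, except that $f_i=0$ whenever level $i\le H$ is free. The same induction shows that it is feasible. A free level $i\le H$ is left with unused capacity $M_i-f_{i-1}$.

If $i'$ and $i=i'+4q+1$ are successive free levels in the lower half, then

$$f_{i-1}=\sum_{r=1}^{2q}(M_{i'+2r}-M_{i'+2r-1})\le M_i-M_{i'}.$$

At the first free level, $f_{i-1}\le M_i$. So the sum of $f_{i-1}$ over the free levels $i\le H$ is at most $M_H=o(M)$. Since $M_i$ increases for $i\le H$, the free levels of the two halves contain $M/(4q+1)+O(M_H)$ vertices. The second solution therefore has total

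$$\Phi_2=\frac12\Big(M-\frac M{4q+1}\Big)+o(M)=\frac{2q}{4q+1}M+o(M).$$

Counting $M$ majority categories as well, a total of $\Phi$ corresponds to a ratio of categories to types of $1-(\Phi+2)/(2M)$. At $\Phi_1$ this ratio lies in $[3/4-o(1),\,3/4)$. At $\Phi_2$ it is $\alpha_q+o(1)$. Fix $d_0$ so large that both errors are below $\varepsilon$ and at least one block occurs.

*Step 3: All large $m$.* For $d=m-1\ge d_0$, give the minority type $x\in\{0,1\}^d$ the level of

$$(x_1,\dots,x_{d_0-1},\ x_{d_0}+\dots+x_d \bmod 2).$$

Adjacent types still lie on consecutive levels, so all stars have nonnegative slack by Lemma 6. Fixing the last $d-d_0$ attributes divides the minority into $2^{d-d_0}$ copies of the cube of Step 2. We may choose $\Phi$ separately in each copy.

Using $\Phi_1$ in every copy gives an $n$ as required in (a). In case (b), varying $\Phi$ between $\Phi_2$ and $\Phi_1$ gives every $n$ in the stated range. Let $Z$ consist of the two corners of each copy, so that $|Z|=2^{m-d_0}$. Lemma 5 gives at least $\eta2^m$ mixed categories, where

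$$\eta=2^{-d_0}\,\frac{\psi_0-\sigma}{\lambda-\sigma}>0.$$

*Step 4: Exact ratios.* The weights $1$ and $R$ occur, and so does $\rho$ when $q\ge1$. When $q=0$, our partition has $n-N\ge N/2$ stars on fewer than $N$ types, so it contains a single. Raise the weight of that type to $\rho$. No slack decreases and the stars of the partition stay tight, so Lemma 5 still applies.

Finally, move the minority weights in $(1,\rho)$ to nearby rationals. There are finitely many categorizations, so a sufficiently small change creates no new optimal ones. Clearing denominators gives a population with ratios exactly $r_E$ and $r_I$. ∎

## D. An Even Minority

**Proof of Proposition 1:** Here $R=r_E$. Take $\lambda=1$, and give charge $3/4$ to minority types and $1$ to majority types. By (3), a star of $s$ types has slack $(s-2)^2/(4s)\ge0$. By Lemma 2(b) and (10), every minority set has nonnegative slack. Pairs, which cost $1/2$, are tight. So are squares (two-dimensional faces), which cost 2.

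(a) Let $R>3$. By Lemma 2(a) and (10), every set of two or more majority types has positive slack. A mixed set with minority part $B$ has slack at least $\operatorname{sl}(B)+h(R,|B|)-1$. For $|B|=1$ this equals $h(R,1)-3/4>0$. For $|B|\ge2$ it is at least $h(3,2)-1>0$.

Write $n=N+k$. If $N/4\le k\le N/2$, the minority can be partitioned into $k$ pairs and squares. Isolating the majority then gives total slack zero. So every category of an optimal categorization is tight, and the majority is isolated. Theorem 1 covers $k>N/2$.

If $k\le0$, isolating the majority is impossible. Let $1\le k<N/4$. The sum of the pairwise Hamming distances among $s$ distinct binary vectors is at least $(s-1)^2-1$ (Jaeger, Khelladi and Mollard, 1985; Klugerman, Russell and Sundaram, 1998). With unit weights, the cost of a set is this sum divided by $s$, and so is at least $s-2$.

Isolating the majority therefore costs at least $N-2k$. Instead, form $k$ squares and file the other $N-4k$ minority types with their majority counterparts. Each of those costs less than 1, so the total is below $2k+(N-4k)=N-2k$.

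(b) Let $k=N/2-1$. Since minority sets have nonnegative slack, isolating the majority costs at least $3N/4-k=N/4+1$. Forming $k$ pairs and filing the two remaining types with their counterparts costs $k/2+2h(R,1)\le N/4+1$. So some optimal categorization does not isolate the majority.

The values of $\tau(r_E,1)$ follow by letting $m$ grow. Theorem 1 supplies the upper bound when $r_E\le3$, and it shows that for $m=2$ a failure requires $n/2^m\le1/2$. ∎
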